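# Oracle properties of adaptive LASSO empirical likelihood for an expectile model whose dimension is proportional to the number of observed responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive LASSO smoothed expectile maximum empirical likelihood estimator of Ciuperca (2023), whose oracle properties were obtained for a fixed number $p$ of explanatory variables. Here $p/N\to\kappa$, where $N$ is the number of observed responses. The design is centred and sub-Gaussian, the active set is fixed, and the errors have four moments. If $p=o(n)$, every global minimizer selects the true model and has the oracle limit law. Selection and asymptotic normality persist for $\kappa$ below a positive constant, with a variance given by two scalar equations. For the minimizer near a preliminary estimator they hold at every $\kappa<1/2$ where an explicit curvature is positive. Root-$n$ consistency fails where this curvature is negative. For symmetric continuous designs, selection fails when $\kappa>1/2$. For asymmetric normal errors the curvature is always positive, so the threshold $1/2$ is exact at every expectile index. No lower bound on the smoothing radius is needed.

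## 1 Introduction

Empirical likelihood (EL), due to Owen (1990) and extended to estimating equations by Qin and Lawless (1994), provides likelihood inference without a parametric error law. When the errors are asymmetric, it can be built on the expectile equations of Newey and Powell (1987). Ciuperca (2023) smooths these equations, allows responses to be missing at random, and adds the adaptive LASSO penalty of Zou (2006). The main result of that paper, Theorem 4.2, gives sparsity and asymptotic normality for a fixed number $p$ of variables. We ask how large $p$ can be.

We first recall what is known. Tang and Leng (2010), Leng and Tang (2012) and Chang, Chen and Chen (2015) prove oracle properties for penalized EL in growing dimension, with $o(n^{1/2})$ estimating equations at most. Chen and Mao (2021) use the adaptive LASSO for generalized linear models. Chang, Tang and Wu (2018) also require $o(n^{1/2})$ equations when only the coefficients are penalized. They reach exponential dimension with another estimator, which penalizes the Lagrange multiplier too and has a bias term in its limit law. For sparse expectile models, Gu and Zou (2016) penalize the convex loss itself, and Guo and Li (2026) apply EL after selection.

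For the unpenalized ratio at the true parameter, Shen and Xu (2026) obtain a normal limit when $p=o\{(n/\log n)^{2/3}\}$. Chen, Pan, Yang and Zhou (2015) treat proportional dimension after adding pseudo-observations. Tsao (2004) bounds the coverage of EL regions by a convex hull probability. Newey and Windmeijer (2009) show that many weak moments change the variance of generalized EL estimators. To our knowledge, none of this literature gives the limit law of a penalized EL estimator that imposes a number of constraints proportional to $n$.

We obtain that law for the criterion of Ciuperca (2023). In proportional dimension the Lagrange multiplier does not tend to zero, so the usual quadratic approximation of the ratio is unavailable. We expand instead around the exact EL weights generated by the irrelevant variables. These weights are studied by leaving out observations and variables, a method developed for robust regression by El Karoui et al. (2013) and El Karoui (2018), and for logistic regression by Sur, Chen and Candès (2019). Scalar systems like (3.2) appear in those works, and a rescaled chi-square limit appears in the last. Global minimizers are located through a null space inequality from compressed sensing. In exchange for the larger dimension, our design is more structured than in the works on general estimating equations, and our active set is fixed.

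Section 2 gives the model and the assumptions. Section 3 studies the EL ratio, and Section 4 contains the main theorem and its converses. All proofs are in Section 5.

## 2 Notations, model and assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. "W.h.p." means with probability tending to one. Consider
$$Y_i=X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,\qquad X_i\in\mathbb R^p,\quad p=p_n .$$
Let $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise, and let $N=\sum_i\delta_i$. The active set $\mathcal A=\{j:\beta_j^0\ne0\}=\{1,\dots,q\}$, with $q\ge1$, and the vector $\beta^0_{\mathcal A}$ do not depend on $n$.

For an expectile index $\tau\in(0,1)$, a kernel $K$ and a radius $h>0$, put
$$\psi(e)=|\tau-1_{e<0}|\,e,\qquad \psi_h(e)=\Big\{\tau+(1-2\tau)\int_{-\infty}^{-e/h}K\Big\}e,\qquad\psi_0=\psi .$$
With $\hat g_i(\beta)=\delta_i\psi_h(Y_i-X_i^\top\beta)X_i$, the smoothed expectile empirical log-likelihood ratio is
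$$R_n(\beta)=-2\sup\Big\{\sum_i\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_i\hat g_i(\beta)=0\Big\}.$$
It equals $+\infty$ if the constraints cannot be met. Our assumptions are as follows.

**(A1)** The law of $\varepsilon$ is fixed and has a density bounded near $0$. Moreover $E\varepsilon^4<\infty$ and $E\psi(\varepsilon)=0$.

**(A2)** The $(\varepsilon_i,X_i,\delta_i)$ are i.i.d., and $\varepsilon$ is independent of $(X,\delta)$. The probability $\pi=\mathbb P(\delta=1)>0$ is fixed, and $p/(n\pi)\to\kappa\in[0,\infty)$.

**(A3)** Given $\delta=1$, we have $X=\Gamma U$ with $U=(W,Z)\in\mathbb R^k\times\mathbb R^m$, where $k\ge q$ is fixed and $m=p-k\ge0$.

- (a) $W$ has a fixed centred sub-Gaussian law, and $\Sigma=EWW^\top$ is nonsingular.
- (b) $Z$ is independent of $W$. Its entries are i.i.d. from a fixed sub-Gaussian law with mean $0$ and variance $1$.
- (c) The first $k$ rows of the deterministic matrix $\Gamma$ are $(I_k,0)$, and $\|\Gamma\|+\|\Gamma^{-1}\|$ is bounded.

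**(A4)** $K$ is a Lipschitz density on $\mathbb R$ supported in $[-1,1]$. The radius satisfies $0\le h\to0$ and $h=O(p^{-\alpha})$ for some $\alpha>0$.

With $m=0$, (A3) covers every bounded centred nonsingular design of fixed dimension. It also covers all centred Gaussian designs whose covariance eigenvalues stay in a compact subset of $(0,\infty)$. The response probability may depend on $W$, provided $E[\delta W]=0$.

**Remark 2.1.** Centring is implicit in Ciuperca (2023), where the variance of $\hat g_i(\beta^0)$ is computed from $\operatorname{Var}[\delta X]$ in place of $E[\delta XX^\top]$. The condition $n^{1/3}h\to\infty$ of that paper is dropped here, and $h=0$ is allowed.

## 3 Smoothed expectile EL in proportional dimension

For $r,y\in\mathbb R$ and $\nu>0$, the equations
$$w(1+rt)=1,\qquad v=rw,\qquad t=y+\nu v \tag{3.1}$$
have exactly one solution with $w>0$, namely $w=2/\{1+ry+\sqrt{(1+ry)^2+4\nu r^2}\}$. Take $r=\psi(\varepsilon)$, $d=\psi'(\varepsilon)$ and $y=sG$, where $G$ is standard normal and independent of $\varepsilon$. Consider the system in $(s,\nu)$
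$$Ew=1,\qquad E\frac{\nu v^2}{1+\nu v^2}=\kappa . \tag{3.2}$$
For $\kappa=0$ we set $s=\nu=t=0$, $w=1$ and $v=r$. At the solution, define
$$a_1=E\Big[d^2\Big(\frac{\nu w^4}{1+\nu v^2}-w^2t^2\Big)\Big],\qquad a_2=E\frac{dw^2}{1+\nu v^2},\qquad a_3=E\frac{v^2}{1+\nu v^2},$$
$$\zeta=dwt+\frac{a_2}{a_3}v,\qquad J(\kappa)=a_1+\frac{a_2^2}{a_3},\qquad\sigma^2(\kappa)=\frac{E\zeta^2}{J(\kappa)^2}.$$
In particular $\sigma^2(0)=1/J(0)=E\psi(\varepsilon)^2/\{E\psi'(\varepsilon)\}^2$, the variance factor of classical expectile regression.

**Lemma 3.1.** *Under (A1), system (3.2) has a unique solution in $(0,\infty)^2$ for each $\kappa\in(0,1/2)$. Moreover $J(\kappa)\to J(0)>0$ as $\kappa\to0$.*

The next theorem shows that $J(\kappa)$ is the curvature of the ratio in the active directions.

**Theorem 3.1.** *Assume (A1)–(A4) and $\kappa<1/2$. Then $R_n(\beta^0)<\infty$ w.h.p. There are random vectors $\Xi_n\xrightarrow{\mathcal L}\mathcal N(0,E\zeta^2\,\Sigma_{\mathcal A})$ such that, uniformly over $x\in\mathbb R^q$ with $\|x\|\le\log N$,*
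$$R_n\big(\beta^0+N^{-1/2}(x,0)\big)-R_n(\beta^0)=-2x^\top\Xi_n+J(\kappa)\,x^\top\Sigma_{\mathcal A}x+o_P(1+\|x\|^2).$$

## 4 Automatic selection of variables

Given a preliminary estimator $\tilde\beta$, a power $\gamma>0$ and a tuning parameter $\eta_n$, the penalized criterion is
$$R_n^*(\beta)=R_n(\beta)+n\eta_n\sum_{j=1}^p|\tilde\beta_j|^{-\gamma}|\beta_j| ,$$
with $\infty\cdot0=0$. It is lower semicontinuous and coercive. It therefore has minimizers both on $\mathbb R^p$ and on the box
$$\mathcal B_n=\{\beta:\|\beta-\tilde\beta\|_\infty\le n^{-1/3}\}.$$

**(A5)** $\|\tilde\beta-\beta^0\|_\infty=O_P(n^{-1/2}\log^bn)$ for some $b$. Also $n^{1/2}\eta_n\to0$, and $n^{(\gamma+1)/2}\eta_n\ge n^{2\alpha}p^{1/2}$ for some $\alpha>0$ and all large $n$.

We may take the same $\alpha$ in (A4) and (A5). For fixed $p$, the conditions on $\eta_n$ follow from those of Ciuperca (2023). The values $\gamma=2.5$, $\eta_n=n^{-5/6}$ and $h=n^{-1/4}$ used in that paper are admissible for every $p\le n$. There, $\tilde\beta$ is a minimizer of $R_n$. The following lemma treats this choice.

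**Lemma 4.1.** *Assume (A1)–(A4) and $\kappa<1/2$, and let the entries of $Z$ be symmetric. If $\inf_{n,e}\psi_h'(e)>0$, or if $\kappa$ is small enough, then every minimizer of $R_n$ satisfies the first condition of (A5). In particular, the ordinary expectile estimator ($h=0$) satisfies it for all $\kappa<1/2$.*

We can now state the main result.

**Theorem 4.1.** *There is $\kappa_0>0$, depending only on $\tau$, $K$ and the laws of $\varepsilon$, $W$ and the entries of $Z$, with the following property. Assume (A1)–(A5) and one of these conditions:*

- *(a) $\kappa<\kappa_0$, and $\hat\beta$ is any minimizer of $R_n^*$ on $\mathbb R^p$;*
- *(b) $\kappa<1/2$, $J(\kappa)>0$, and $\hat\beta$ is any minimizer of $R_n^*$ on $\mathcal B_n$.*

*Then:*

- *(i) $\mathbb P[\{j:\hat\beta_j\ne0\}=\mathcal A]\to1$;*
- *(ii) $N^{1/2}(\hat\beta-\beta^0)_{\mathcal A}\xrightarrow{\mathcal L}\mathcal N\big(0,\sigma^2(\kappa)\Sigma_{\mathcal A}^{-1}\big)$;*
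- *(iii) $R_n(\beta^0)-R_n(\hat\beta)\xrightarrow{\mathcal L}J(\kappa)\sigma^2(\kappa)\,\chi^2(q)$.*

**Remark 4.1.** Whenever $p=o(n)$, the limit in (ii) is that of the expectile estimator computed with $\mathcal A$ known, and the factor in (iii) is $1$. For $m=0$ we recover Theorem 4.2 of Ciuperca (2023) for centred designs. The covariance printed in that theorem omits the inverses of the Jacobian, which are present in its proof.

The restrictions in (b) have converses.

**Theorem 4.2.**

- *(i) Assume (A1)–(A5), $\kappa<1/2$ and $J(\kappa)<0$. Then $n^{1/2}\|(\hat\beta-\beta^0)_{\mathcal A}\|\to\infty$ in probability, for minimizers on $\mathbb R^p$ and on $\mathcal B_n$.*
- *(ii) Assume (A1)–(A4) and $\kappa>1/2$, and let the entries of $Z$ have a symmetric density. Then w.h.p. $R_n(\beta)=+\infty$ for all $\beta$ supported in $\mathcal A$. Hence no penalty on $\beta$ can select $\mathcal A$ with a finite criterion value.*

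The whole range $\kappa<1/2$ is attained for the error laws under which expectile regression is maximum likelihood. For $\tau=1/2$ these are the normal laws.

**Theorem 4.3.** *Let $\tau\in(0,1)$, and let $\varepsilon$ have density proportional to $\exp\{-e\psi(e)/(2\varsigma)\}$ with $\varsigma>0$. Then $J(\kappa)>0$ and $\sigma^2(\kappa)>\sigma^2(0)$ for all $\kappa\in(0,1/2)$.*

For these errors, the minimizer on $\mathcal B_n$ is thus sparse and asymptotically normal for all $\kappa<1/2$, and it has the oracle variance exactly when $p=o(n)$. We do not prove that it is a global minimizer when $\kappa_0\le\kappa<1/2$. The boundary cases $\kappa=1/2$ and $J(\kappa)=0$ are not treated.

## 5 Proofs

**Reduction and conventions.** Let $\phi(w)=w-1-\log w$ and $r_i(\beta)=\psi_h(Y_i-X_i^\top\beta)$. For a vector $r'$, put $\mathcal L(\theta;r')=\sum_i\log(1+r_i'U_i^\top\theta)$, with $\log x=-\infty$ for $x\le0$. Rescaling the weights and using EL duality gives
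$$F(\beta):=\tfrac12R_n(\beta)=\inf\Big\{\sum_i\phi(w_i):w_i>0,\ \sum_iw_ir_i(\beta)U_i=0\Big\}=\sup_\theta\mathcal L(\theta;r(\beta)), \tag{5.1}$$
where the sums run over the complete cases. The infimum is attained when it is finite.

We condition on the $\delta_i$ and rename $N$ as $n$. Since $N/n\to\pi$, all rates change only by constant factors. From now on $W,Z,U$ are the matrices with rows $W_i^\top,Z_i^\top,U_i^\top$, and
$$\kappa_n=p/n,\qquad r_i=\psi_h(\varepsilon_i),\qquad d_i=\psi_h'(\varepsilon_i),\qquad\chi_i=1+\|W_i\| .$$
The letters $c,C$ denote positive constants, and $L$ denotes a quantity $C(\log n)^C$. All three may change from line to line. Except in the proof of Theorem 4.2(ii), $\kappa<1/2$.

**Probabilistic tools.** We use the following facts.

- **(F1)** A linear form in independent centred sub-Gaussian variables, with coefficient vector $x$ independent of them, has modulus at most $\|x\|\log n$. A quadratic form with matrix $M$ independent of them is within $\|M\|_F\log^2n$ of its conditional mean. Each bound fails with probability at most $2e^{-c\log^2n}$, so polynomially many can be used together. These are the Hoeffding and Hanson–Wright inequalities. Also, a fixed set of $n'$ rows of $U$ has norm at most $C(\sqrt{n'}+\sqrt p+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018).
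- **(F2)** If $m\le0.6n'$, a fixed set of $n'$ rows of $Z$ has smallest singular value at least $c\sqrt{n'}$, with probability at least $1-2e^{-cn'}$ (Rudelson and Vershynin, 2009).
- **(F3)** If $m\to\infty$, then w.h.p. $\|x\|\le C\{\log(en/m)/m\}^{1/2}\|x\|_1$ for all $x\in\mathbb R^n$ with $Z^\top x=0$. This is the sub-Gaussian Kashin–Garnaev–Gluskin inequality (Mendelson, Pajor and Tomczak-Jaegermann, 2007).

In particular, w.h.p.
$$\begin{gathered}\|U\|\le C\sqrt n,\qquad\max_{i,j}(|X_{ij}|+|U_{ij}|)\le L,\\ \max_i|\varepsilon_i|\le n^{1/4},\qquad\sum_i\big(\varepsilon_i^4+e^{c\chi_i^2}\big)\le Cn .\end{gathered} \tag{5.2}$$

**Elementary bounds.** Let $\underline\tau=\min(\tau,1-\tau)$. The function $\psi_h$ is $C$-Lipschitz, equals $\psi$ outside $[-h,h]$, and satisfies $\underline\tau\le\psi_h(e)/e\le1$. For $h>0$ its derivative is $C/h$-Lipschitz. Hence, for all $h\ge0$,
$$|\psi_h(e+a)-\psi_h(e)-a\psi_h'(e)|\le\frac{Ca^2}{h+|a|}\,1_{|e|\le h+|a|}. \tag{5.3}$$
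Since $|\psi_h-\psi|\le h$, there is $C_1$ such that a secant of $\psi_h$ has slope at least $\underline\tau/2$ whenever one endpoint has modulus above $C_1h$.

In (3.1) we have $vt=1-w<1$. Thus $t^2\le|ty|+\nu$ and $w=1-vy-\nu v^2$, which give
$$|t|\le|y|+\sqrt\nu,\qquad w\le1+\frac{y^2}{4\nu},\qquad\nu|v|\le2|y|+\sqrt\nu . \tag{5.4}$$

### 5.1 Proofs of results in Section 3

We begin with three auxiliary lemmas.

**Lemma 5.1.** *There are $\epsilon_0,\epsilon_1>0$ and constants $c_B>0$ such that, for each fixed $B\ge1$, the following holds w.h.p. At most $\epsilon_0n/4$ of the $|r_i|$ are below $2\epsilon_1$. For every $r'$ with at most $\epsilon_0n/2$ entries of modulus below $\epsilon_1$, the function $\mathcal L=\mathcal L(\cdot\,;r')$ satisfies $-\nabla^2\mathcal L\succeq c_BnI$ wherever it is finite and $\|\theta\|\le B$. Consequently:*

- *(i) If $\mathcal L(\theta_0)$ is finite, $\|\theta_0\|\le B-1$ and $g=\|\nabla\mathcal L(\theta_0)\|<c_Bn/2$, then $\mathcal L$ has a unique maximizer $\hat\theta$. It satisfies $\|\hat\theta-\theta_0\|\le g/(c_Bn)$ and $\mathcal L(\hat\theta)-\mathcal L(\theta_0)\le g^2/(2c_Bn)$.*
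- *(ii) If a maximizer $\hat\theta$ has norm at most $B-1$, then $\mathcal L(\hat\theta)-\mathcal L(\theta)\ge\frac12c_Bn\min(\|\theta-\hat\theta\|,\|\theta-\hat\theta\|^2)$ for all $\theta$.*

*The same holds when some coordinates of $\theta$ are fixed at zero.*

**Proof.** Fix a set $I$ of at least $0.9n$ rows. Let $\Pi$ project onto the orthogonal complement of the columns of $Z_I$; its rank is at least $0.4n$. The Hanson–Wright inequality, applied conditionally on $Z$ to finitely many vectors $W_I\mu$, gives $W_I^\top\Pi W_I\succeq cnI_k$ with probability at least $1-Ce^{-cn}$. With (F1) and (F2), we get
$$\|W_I\mu+Z_I\lambda\|\ge\sqrt n\max(c\|\mu\|,\ c\|\lambda\|-C\|\mu\|).$$
Thus $U_I^\top U_I\succeq cnI_p$. For $\epsilon_0$ small, a union bound makes this simultaneous over all $|I|\ge(1-\epsilon_0)n$. We then choose $\epsilon_1$ using (A1).

If $\|\theta\|\le B$, then (5.2) gives $|U_i^\top\theta|\le C_B$ for all but $\epsilon_0n/2$ indices. Hence $|r_i'/(1+r_i'U_i^\top\theta)|\ge(\epsilon_1^{-1}+C_B)^{-1}$ on at least $(1-\epsilon_0)n$ rows. This proves the Hessian bound. Claims (i) and (ii) follow from it by Taylor's formula on the unit ball around $\theta_0$ or $\hat\theta$, and by concavity outside that ball. ∎

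Deleting row $i$ amounts to setting $r_i'=0$, so the lemma also covers the deletion of up to $\epsilon_0n/4$ rows.

**Lemma 5.2.** *For $\kappa\in(0,1/2)$, system (3.2) has at most one solution in $[0,\infty)\times(0,\infty)$, and it has $s>0$. Both $s$ and $Ev^2$ are bounded as $\kappa$ ranges over a compact subset of $(0,1/2)$.*

**Proof.** Since $\partial v/\partial y=-v^2/(1+\nu v^2)$, Gaussian integration by parts gives $E[vG]=-s\kappa/\nu$. Also $0=E[vt]=sE[vG]+\nu Ev^2$. Therefore
$$\nu^2Ev^2=\kappa s^2>0,\qquad E[vG]=-(\kappa Ev^2)^{1/2},\qquad Et^2=(1-\kappa)s^2. \tag{5.5}$$
For two solutions, (5.5) and the Cauchy–Schwarz inequality give $E[v_1t_2]=s_2E[v_1G]+\nu_2E[v_1v_2]\le0$. Likewise $E[v_2t_1]\le0$, so $E(v_1-v_2)(t_1-t_2)\ge0$. As $r/(1+rt)$ is strictly decreasing in $t$, we get $t_1=t_2$ and $v_1=v_2$ almost surely. Then (5.5) determines $s$ and $\nu$.

The inequality $1+rt>0$ means that $\nu|v|>-\operatorname{sgn}(r)sG-1/|r|$. By (5.5),
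$$\kappa\ge E\{G-1/(s|r|)\}_+^2 .$$
The right side tends to $1/2$ as $s\to\infty$, so $s$ is bounded. Next, (3.2) gives
$$\kappa\le\mathbb P(w>2/\kappa)+4\nu Er^2/\kappa^2\le\kappa/2+4\nu Er^2/\kappa^2 .$$
So $\nu$ is bounded below, and (5.5) bounds $Ev^2$. ∎

We now consider the EL problem at $\beta^0$ with only the constraints in $Z$:
$$\mathcal L_0(\lambda)=\sum_i\log(1+r_iZ_i^\top\lambda).$$
Let $\hat\lambda$ be its maximizer and $F_0$ its maximum. Put
$$t_i=Z_i^\top\hat\lambda,\quad w_i=\frac1{1+r_it_i},\quad v_i=r_iw_i,\quad H=\sum_iv_i^2Z_iZ_i^\top,\quad P=ZH^{-1}Z^\top .$$
These quantities are independent of $W$, and $Z^\top v=0$. For $m=0$ we take $t=0$ and $P=0$. Any maximizer that fails to exist or to be unique is set to zero.

**Lemma 5.3.** *W.h.p. $\mathcal L_0$ has a unique maximizer, and the following hold.*

- *(i) W.h.p. $F_0\le Lp$, $\|\hat\lambda\|\le\min(C,L\sqrt{\kappa_n})$ and $\|P\|\le C$. For all $i$, $w_i+|t_i|\le L$, $v_i^2\le L/\kappa_n$ and $P_{ii}\le L\kappa_n$.*
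- *(ii) For each fixed $j$, w.h.p. $\sum_i(w_i+|t_i|)^j\le C_jn$. If $m>n^{1/5}$, then also $F_0\le Cm$ and $\sum_i|t_i|^j\le C_jn\kappa_n^{j/2}$.*
- *(iii) System (3.2) has a solution. The empirical law of $(r_i,d_i,t_i,w_i,P_{ii})$ converges weakly, in probability, to the law of $(r,d,t,w,\nu/(1+\nu v^2))$.*

*There is $\kappa_1>0$ such that the constants $C,C_j$ do not depend on $\kappa\in[0,\kappa_1]$.*

**Proof.** By passing to subsequences, we may treat the cases $m\le n^{1/5}$ and $m>n^{1/5}$ separately.

In the first case $\|Z^\top r\|\le L\sqrt{nm}$. Lemma 5.1(i) at the origin gives $\|\hat\lambda\|\le L\sqrt{m/n}$ and $F_0\le Lm$. Hence $\max|t_i|\le Ln^{-3/10}$ and $\max|r_it_i|\to0$. Since $H\succeq cnI$, all claims follow.

Now let $m>n^{1/5}$. In Steps 1–5 we assume the following, for some constant $B$. It is proved in Step 6.

**(H$_B$)** W.h.p., every problem obtained from $\mathcal L_0$ by deleting at most two rows has a maximizer of norm at most $B$.

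*Step 1: size of the maximizers.* By (F1), $\|Z^\top r\|^2\le Cnm$ and $m/2\le\|Z_i\|^2\le2m$. Each problem in (H$_B$) thus has gradient at most $C\sqrt{nm}$ at the origin. By strong concavity, its maximizer has norm at most $C\sqrt{\kappa_n}$ and its maximum is at most $Cm$.

By Lemma 5.1(ii), the set where the objective is nonnegative lies in a ball of radius $C\sqrt{\kappa_n}$. The same bounds therefore hold if one column is deleted as well.

*Step 2: bounds on single weights.* Let $\lambda^{(i)},w_j^{(i)},v_j^{(i)}$ refer to the objective $\mathcal L^{(i)}$ without row $i$, and let $y_i=Z_i^\top\lambda^{(i)}$. By (F1), $|y_i|\le L\sqrt{\kappa_n}$.

Since $\nabla\mathcal L^{(i)}(\hat\lambda)=-v_iZ_i$, we have $v_iZ_i=\bar H_i(\hat\lambda-\lambda^{(i)})$. Here $\bar H_i\succeq cnI$ is the average of $-\nabla^2\mathcal L^{(i)}$ on the segment joining the two points. Hence
$$t_i=y_i+\nu_iv_i,\qquad\nu_i=Z_i^\top\bar H_i^{-1}Z_i\in(0,C\kappa_n]. \tag{5.6}$$
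By (5.4), the nonzero number $a=t_i-y_i$ satisfies $|a|\le L\sqrt{\kappa_n}$.

We next bound $\nu_i$ from below. As $\sum_j\phi(w_j^{(i)})\le Cm$, there is a constant $C_0$ such that at most $m/2$ indices have $w_j^{(i)}>C_0$. Let $\Pi$ project onto the orthogonal complement of the corresponding $Z_j$. It is independent of $Z_i$, so (F1) gives $\|\Pi Z_i\|^2\ge m/4$ and $|Z_j^\top\Pi Z_i|\le L\sqrt m$ for $j\ne i$.

Put $e=2a\Pi Z_i/\|\Pi Z_i\|^2$. Then $Z_i^\top e=2a$, and for all $j\ne i$,
$$|v_j^{(i)}Z_j^\top e|\le L|r_j||a|/\sqrt m\le Ln^{-1/4}.$$
Use $\nabla\mathcal L^{(i)}(\lambda^{(i)})=0$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and then concavity at $\hat\lambda$. This gives
$$\mathcal L^{(i)}(\lambda^{(i)})-La^2/\kappa_n\le\mathcal L^{(i)}(\lambda^{(i)}+e)\le\mathcal L^{(i)}(\hat\lambda)-v_ia\le\mathcal L^{(i)}(\lambda^{(i)})-a^2/\nu_i .$$
Hence $\nu_i\ge\kappa_n/L$. By (5.4), uniformly in $i$,
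$$w_i\le L,\qquad|t_i|\le L\sqrt{\kappa_n},\qquad v_i^2\le L/\kappa_n,\qquad\|\hat\lambda-\lambda^{(i)}\|\le L/\sqrt n. \tag{5.7}$$
Together with Step 1 and $H\succeq cnI$, this proves (i).

By Step 1 and (F1), the bounds (5.7) also hold, simultaneously, for all samples with one row or one column deleted. Let $\lambda^{[l]},v^{[l]}$ refer to the sample without column $l$, with $\lambda^{[l]}_l=0$. Then $\|v^{[l]}\|\le L\sqrt n$. The only nonzero coordinate of $\nabla\mathcal L_0(\lambda^{[l]})$ is $\sum_iv_i^{[l]}Z_{il}$, and by (F1) its modulus is at most $L\sqrt n$. Lemma 5.1(i) yields
$$\|\hat\lambda\|_\infty\le L/\sqrt n . \tag{5.8}$$

*Step 3: the $\nu_i$ are asymptotically equal.* Let $M$ have rows $v_j^{(i)}Z_j^\top$, $j\ne i$, and put
$$H_i=M^\top M,\qquad x=M(\hat\lambda-\lambda^{(i)}),\qquad x^*=v_iMH_i^{-1}Z_i .$$
Then $v_j=v_j^{(i)}/(1+x_j)$ with $1+x_j>0$. With coordinatewise operations, the first-order conditions read
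$$M^\top\{x/(1+x)\}=v_iZ_i=M^\top x^* .$$
It follows that $\sum_jx_j^2/(1+x_j)=\nu_iv_i^2\le L$, so $1+x_j\le L$. Also $\|x^*\|^2=v_i^2Z_i^\top H_i^{-1}Z_i\le L$. Since $\|MH_i^{-1}\|\le C/\sqrt n$, (F1) gives $\|x^*\|_\infty\le L/\sqrt m$.

The vector $x-x^*$ lies in the range of $M$, so it is orthogonal to $x/(1+x)-x^*$. That is,
$$\sum_j\frac{(x_j-x_j^*)^2}{(1+x_j)(1+x_j^*)}=\sum_j(x_j-x_j^*)\frac{x_j^{*2}}{1+x_j^*}.$$
Hence $\|x-x^*\|\le L\|x^*\|_\infty\|x^*\|$, and $\|x\|_\infty\le L/\sqrt m$. Both $\bar H_i$ and $H-v_i^2Z_iZ_i^\top$ therefore lie between $(1-o(1))H_i$ and $(1+o(1))H_i$.

Let $\hat\nu=\operatorname{tr}H^{-1}\le C\kappa_n$, and define $\Pi$ as in Step 2, now from the full-sample weights. The Cauchy–Schwarz inequality gives
$$(m/2)^2\le(\operatorname{tr}\Pi)^2\le\hat\nu\operatorname{tr}(\Pi H\Pi)\le C\hat\nu\,nm ,$$
so $\hat\nu\ge c\kappa_n$.

By (F1), $Z_i^\top H_i^{-1}Z_i=\operatorname{tr}H_i^{-1}+O(L\sqrt m/n)$. Removing $v_i^2Z_iZ_i^\top$ from $H$ changes the trace of the inverse by at most $C/n$. With the Sherman–Morrison formula we obtain, uniformly in $i$,
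$$\nu_i=(1+o(1))\hat\nu,\qquad P_{ii}=(1+o(1))\frac{\hat\nu}{1+\hat\nu v_i^2}. \tag{5.9}$$

*Step 4: law of the $y_i$.* Put $\bar y_i=y_i/\sqrt{\kappa_n}$ and $\bar s=\|\hat\lambda\|/\sqrt{\kappa_n}\le C$. For bounded Lipschitz $f$, let $\bar f(s)=Ef(\varepsilon,sG)$. We claim that
$$n^{-1}\sum_i\{f(\varepsilon_i,\bar y_i)-\bar f(\bar s)\}=o_P(1). \tag{5.10}$$
By exchangeability, it suffices that the expected product of the first two summands tends to zero.

Let $\lambda^{(12)}$ be the maximizer without rows 1 and 2. By (5.7), it is within $L/\sqrt n=o(\sqrt{\kappa_n})$ of $\hat\lambda$, $\lambda^{(1)}$ and $\lambda^{(2)}$. For $i=1,2$, the vector $\lambda^{(i)}-\lambda^{(12)}$ is independent of $Z_i$. So replacing these three maximizers by $\lambda^{(12)}$ changes each summand by $o_P(1)$. The two summands are then independent given the other rows. Their conditional means are $o_P(1)$ by Lindeberg's theorem and (5.8). This proves (5.10).

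On the event $\|\lambda^{(i)}\|\le C\sqrt{\kappa_n}$, the variable $\bar y_i$ is conditionally sub-Gaussian. All empirical moments of the $\bar y_i$ are therefore $O_P(1)$. Truncation in (5.10) gives $n^{-1}\sum|\bar y_i|^j=\bar s^jE|G|^j+o_P(1)$. By (5.4) and (5.9),
$$w_i\le C(1+\bar y_i^2),\qquad|t_i|\le C\sqrt{\kappa_n}(1+|\bar y_i|).$$
This proves (ii).

*Step 5: identification of the limit.* We have $(r_i,d_i)=(\psi(\varepsilon_i),\psi'(\varepsilon_i))$ for all but $o_P(n)$ indices. If $\kappa=0$, then (iii) follows from (ii) and $P_{ii}\le C\kappa_n$.

If $\kappa>0$, then $(\|\hat\lambda\|,\hat\nu)$ lies w.h.p. in a compact subset of $[0,\infty)\times(0,\infty)$. We have the exact identities
$$\sum_iw_i=n-v^\top Z\hat\lambda=n,\qquad\sum_iv_i^2P_{ii}=m .$$
By (5.6), (5.9), (5.10) and (ii), the pair $(\|\hat\lambda\|,\hat\nu)$ satisfies (3.2) up to $o_P(1)$. The left sides of (3.2) are continuous in $(s,\nu)$, so a solution exists by compactness. By Lemma 5.2 it is unique, and the pair converges to it in probability. This gives (iii), and also $n^{-1}\|v\|^2\to Ev^2$.

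*Step 6: proof of (H$_B$).* For a small constant $\kappa_1$ and $\kappa\le\kappa_1$, Lemma 5.1(i) at the origin gives (H$_1$). This also proves the claim about the constants.

For $\kappa\in(\kappa_1,1/2)$ we add the columns in finitely many blocks. By Lemma 5.2, choose $B_*$ exceeding $s$ and $Ev^2$ for all solutions with parameter in $[\kappa_1,\kappa]$, and put $B=B_*+1$.

Suppose (H$_B$) holds for the first $m'$ columns, where $m'/n\to\kappa'\in[\kappa_1,\kappa]$. By Steps 1–5, the corresponding solution satisfies w.h.p. $\|\hat\lambda\|\le B_*$, $\|v\|^2\le B_*n$ and $\max|v_i|\le L$. Add at most $\epsilon n$ columns, which are independent of $v$, and delete at most two rows. By (F1), the new gradient at $(\hat\lambda,0)$ has norm at most $2n\sqrt{B_*\epsilon}+L\sqrt n$.

This is below $c_Bn/2$ for a small $\epsilon>0$ that does not depend on $\kappa'$. Lemma 5.1(i) then gives (H$_B$) for the enlarged problem. Finitely many such steps lead from $\kappa_1$ to $\kappa$. ∎

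**Proof of Lemma 3.1.** Existence and uniqueness follow from Lemmas 5.2 and 5.3, with $m=\lfloor\kappa n\rfloor$. For $\kappa\le\kappa_1$, Steps 1, 3 and 5 give $s^2\le C\kappa$ and $c\kappa\le\nu\le C\kappa$. By (5.4), $w\le C(1+G^2)$ and $|t|\le C\sqrt\kappa(1+|G|)$. Dominated convergence gives $J(\kappa)\to J(0)$. ∎

The next lemma controls the kink of $\psi$, whatever the size of $h$. For $u\in\mathbb R^k$, put
$$\bar u=\|u\|+n^{-1/2},\qquad r_i(u)=\psi_h(\varepsilon_i-W_i^\top u),\qquad b_i(u)=r_i(u)-r_i+d_iW_i^\top u .$$

**Lemma 5.4.** *There is $\rho_0>0$ such that w.h.p., for all $\|u\|\le\rho_0$,*
$$\|b(u)\|\le C\sqrt n\,\bar u^{3/2},\qquad\Big|\sum_iw_it_ib_i(u)\Big|\le\{C(h+\bar u)^{1/2}+n^{-1/5}\}\,n\bar u^2 .$$
*The constants do not depend on $\kappa\le\kappa_1$.*

**Proof.** For dyadic $\rho\ge n^{-1/2}$, let $I_\rho=\{i:|\varepsilon_i|\le\rho\chi_i\}$. By (A1), $\sum_{I_\rho}\chi_i^4$ has mean and variance at most $Cn\rho$. Chebyshev's inequality, summed over $\rho$, shows that w.h.p. it is at most $Cn\rho$ for every such $\rho$.

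Given $u$, choose $\rho\in[h+\bar u,2(h+\bar u))$. By (5.3), $|b_i|\le C\chi_i^2\bar u^2\rho^{-1}1_{i\in I_\rho}$. Hence
$$\|b\|\le C\sqrt n\,\bar u^2\rho^{-1/2},\qquad\|b\|_1\le Cn\bar u^2 .$$
This proves the first bound. It also proves the second when $m\le n^{1/5}$, since then $\max|w_it_i|\le Ln^{-3/10}$.

Otherwise, let $\lambda^\rho$ be the maximizer of $\mathcal L_0$ without the rows in $I_\rho$. The gradient of this problem at $\hat\lambda$ is at most $C\sqrt n\|v_{I_\rho}\|\le Cn\rho$. For small $\rho$, Lemma 5.1(i) gives $\|\lambda^\rho-\hat\lambda\|\le C\rho$. On $I_\rho$ we also have $|(w_i-1)t_i|\le\rho\chi_iw_it_i^2$. Therefore
$$\Big|\sum_ib_i(w_it_i-Z_i^\top\lambda^\rho)\Big|\le C\sqrt n\,\rho\|b\|\le Cn\bar u^2\rho^{1/2}.$$
Condition on $\varepsilon$, $W$ and the rows of $Z$ outside $I_\rho$. By (F1),
$$\Big|\sum_ib_iZ_i^\top\lambda^\rho\Big|\le L\|b\|\le Ln^{-1/4}n\bar u^2$$
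for all $u$ in an $n^{-3}$-net of polynomial size. Moving $u$ to the nearest net point changes $\sum w_it_ib_i(u)$ by at most $Ln^{-2}$. ∎

For $\beta\in\mathbb R^p$, let $u\in\mathbb R^k$ equal $\beta-\beta^0$ on $\mathcal A$ and zero elsewhere. Let $\beta^u$ be $\beta$ with its inactive coordinates set to zero. Then $F(\beta^u)=\sup\mathcal L_u$, where $\mathcal L_u=\mathcal L(\cdot\,;r(u))$.

**Proof of Theorem 3.1.** *Step 1: limits of linear and quadratic forms.* Let $\Omega=\operatorname{diag}(d_iw_i^2)$ and $V=\operatorname{diag}(v_i^2)$. Define
$$M_1=\Omega P\Omega-\operatorname{diag}(d_i^2w_i^2t_i^2),\qquad M_2=\Omega-\Omega PV,\qquad M_3=V-VPV,$$
$$B_j=W^\top M_jW,\qquad S_1=\sum_iv_iW_i,\qquad S_2=\sum_id_iw_it_iW_i,\qquad S=S_2+\frac{a_2}{a_3}S_1 .$$
Since $PVP=P$, row $i$ of $PV$ has squared norm at most $P_{ii}\max_jv_j^2\le L$. The rows of $P\Omega$ also have norm at most $L$, and $0\preceq M_3\preceq V$. Hence $\|M_j\|_F\le L\sqrt n$ for each $j$.

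The diagonal entries of the $M_j$ are bounded by $C(1+r_i^2)(1+w_i+|t_i|)^4$. They are thus uniformly integrable under the empirical law, and Lemma 5.3(iii) gives $\operatorname{tr}M_j/n\to a_j$. In the same way, the coefficients of the $W_i$ in $S$ have mean square tending to $E\zeta^2$. They are also bounded by $Ln^{1/4}$.

Now $W$ is centred and independent of all these coefficients. Conditional Chebyshev and Lindeberg arguments give
$$B_j/n\xrightarrow{P}a_j\Sigma,\qquad S_1,S_2=O_P(\sqrt n),\qquad S/\sqrt n\xrightarrow{\mathcal L}\mathcal N(0,E\zeta^2\,\Sigma). \tag{5.11}$$

*Step 2: an approximate multiplier.* For $\|u\|\le Cn^{-1/3}$, put
$$\mu=B_3^{-1}(S_1-B_2^\top u),\qquad g=\Omega Wu+VW\mu,\qquad\theta(u)=(\mu,\ \hat\lambda-H^{-1}Z^\top g).$$
Then $U\theta(u)=t+\dot t$, where $\dot t=W\mu-Pg$. By (F1), all entries of $P\Omega W$ and $PVW$ are at most $L$ in modulus. So, uniformly in $u$,
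$$\|\dot t\|_\infty+\|\theta(u)-(0,\hat\lambda)\|\le L\bar u .$$

Write $\dot r_i=r_i(u)-r_i$. Then $\mathcal L_u(\theta(u))-F_0=\sum_i\log(1+\xi_i)$, where
$$\xi_i=\xi_i^0+w_it_ib_i+w_i\dot r_i\dot t_i,\qquad\xi_i^0=v_i\dot t_i-d_iw_it_iW_i^\top u .$$
We have $|\xi_i|\le L\bar u(1+|r_i|)$, which tends to zero uniformly by (5.2). By (5.2) and Lemma 5.4,
$$\sum_i|\xi_i|^3\le Ln\bar u^3,\qquad\|\xi^0\|\le L\sqrt n\,\bar u,\qquad\|\xi-\xi^0\|\le L\sqrt n\,\bar u^{3/2}.$$
Expand the logarithm to second order. Using Lemma 5.4, $Z^\top v=0$ and $1-v_it_i=w_i$, we find, up to $o(n\bar u^2)$,
$$\begin{aligned}\mathcal L_u(\theta(u))-F_0&=\mu^\top S_1-u^\top S_2-\tfrac12\sum_i(d_iw_it_iW_i^\top u)^2-\dot t^\top\Omega Wu-\tfrac12\dot t^\top V\dot t\\&=\mu^\top S_1-u^\top S_2+\tfrac12u^\top B_1u-u^\top B_2\mu-\tfrac12\mu^\top B_3\mu .\end{aligned}$$
Substitute $\mu$ and apply (5.11). Uniformly over $\|u\|\le Cn^{-1/3}$,
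$$\mathcal L_u(\theta(u))=F_0+\tfrac12S_1^\top B_3^{-1}S_1-u^\top S+\tfrac n2J(\kappa)u^\top\Sigma u+o_P(n\bar u^2). \tag{5.12}$$

*Step 3: the approximate multiplier is nearly optimal.* Let $\|u\|\le n^{-1/2}\log n$. We have $\nabla\mathcal L_u(\theta(u))=U^\top\tilde v$, where $\tilde v_i=(v_i+w_i\dot r_i)/(1+\xi_i)$. The linear part of $\tilde v$ is
$$v-\Omega Wu-V\dot t=v-g+VPg .$$
It is orthogonal to the columns of $Z$ by the definition of $P$, and to those of $W$ by the choice of $\mu$.

Since $|v_it_i|=|1-w_i|\le L$, the remainder has coordinates bounded by $L|b_i|+L\bar u^2(1+|r_i|)^3$. As $\sum r_i^6\le Cn^{3/2}$, its norm is at most $Ln^{-1/4}$. The gradient is therefore at most $Ln^{1/4}$. By Lemma 5.1(i), $\mathcal L_u$ has a maximizer $\hat\theta(u)$ with
$$\|\hat\theta(u)-\theta(u)\|\le Ln^{-3/4},\qquad0\le F(\beta^u)-\mathcal L_u(\theta(u))\le Ln^{-1/2}. \tag{5.13}$$
In particular $F(\beta^0)=F_0+O_P(1)$. The theorem follows from (5.12) and (5.13), with $\Xi_n=S_{\mathcal A}/\sqrt n$. ∎

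### 5.2 Proofs of results in Section 4

**Proof of Theorem 4.1.** Write $z=\|\beta_{\mathcal A^c}\|_1$ and $\Lambda_n=n^\alpha\sqrt{np}$, and let
$$\mathcal D=\{\beta:R_n^*(\beta)\le R_n^*(\beta^0)\}.$$
By (A5), w.h.p. the penalty coefficients are $o(\sqrt n)$ on $\mathcal A$ and at least $2\Lambda_n$ outside $\mathcal A$. Also $\mathcal B_n$ contains every $\beta^u$ with $\|u\|\le n^{-1/2}\log n$, and all its points have $\|u\|\le Cn^{-1/3}$. These are the only properties of $\tilde\beta$ that we use. In particular $\hat\beta\in\mathcal D$ in both cases.

*Step 1: the inactive coordinates.* For $\beta\in\mathcal D$,
$$F(\beta)-F(\beta^0)+\Lambda_nz\le\sqrt n\min(\|u\|,1). \tag{5.14}$$
Since $F\ge0$ and $F(\beta^0)\le Lp$, this gives
$$z\le Ln^{-\alpha}\{\sqrt{\kappa_n}+\min(\|u\|,1)\}. \tag{5.15}$$
Separate the cases $\|u\|\le\sqrt{\kappa_n}$ and $\|u\|>\sqrt{\kappa_n}$. For any given $L$ and large $n$, we deduce
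$$Lnz(\sqrt{\kappa_n}+\|u\|+z)\le n^{-\alpha/2}(\Lambda_nz+n\|u\|^2). \tag{5.16}$$

We also have $|r_i(\beta)-r_i(u)|\le Lz$. Suppose that $\theta$ satisfies $|U_i^\top\theta|\le L$ and $1+r_i(u)U_i^\top\theta\ge1/L$ for all $i$. Then (5.1) and (5.15) give
$$F(\beta)\ge\mathcal L_u(\theta)-Lz\sum_i|U_i^\top\theta|\ge\mathcal L_u(\theta)-Lnz\|\theta\| .$$
This applies to $\theta(u)$. It also applies to $\hat\theta(u)$, by (5.13) and $(1+|\tilde v_i|)\|U_i\|\le L\sqrt n$. Hence, for $\beta\in\mathcal D$,
$$F(\beta)\ge\mathcal L_u(\theta(u))-Lnz(\sqrt{\kappa_n}+\|u\|)\qquad\text{if }\|u\|\le Cn^{-1/3}, \tag{5.17}$$
$$F(\beta)\ge F(\beta^u)-Lz\sqrt{np}\qquad\text{if }\|u\|\le n^{-1/2}\log n. \tag{5.18}$$

*Step 2: case (b).* At $\beta=\hat\beta$, relations (5.12)–(5.14), (5.16) and (5.17) give
$$\tfrac n2J(\kappa)u^\top\Sigma u\le(\|S\|+\sqrt n)\|u\|+o_P(1+n\|u\|^2).$$
Thus $u=O_P(n^{-1/2})$. By (5.18),
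$$R_n^*(\hat\beta)-R_n^*(\beta^u)\ge2z(\Lambda_n-L\sqrt{np}).$$
Minimality forces $z=0$. The active coordinates are nonzero by consistency, which proves (i).

Let $\hat x=\sqrt n\,u_{\mathcal A}$ and $x^*=J(\kappa)^{-1}\Sigma_{\mathcal A}^{-1}\Xi_n$. Compare $R_n^*$ at the two corresponding points, where the penalties differ by $o_P(1)$. Theorem 3.1 gives
$$J(\kappa)(\hat x-x^*)^\top\Sigma_{\mathcal A}(\hat x-x^*)\le o_P(1).$$
This proves (ii). It also gives $R_n(\beta^0)-R_n(\hat\beta)=\Xi_n^\top\Sigma_{\mathcal A}^{-1}\Xi_n/J(\kappa)+o_P(1)$, which proves (iii).

For case (a), take $\kappa_0\le\kappa_1$ such that $J>0$ on $[0,\kappa_0)$. By Step 2, it suffices to show that w.h.p. every $\beta\in\mathcal D$ has $\|u\|\le n^{-1/3}$. The constants $c,C$ below do not depend on $\kappa$, and we decrease $\kappa_0$ finitely many times.

*Step 3: a distant parameter requires different weights.* Let $\beta\in\mathcal D$ with $u\ne0$. Let $w'$ attain the infimum in (5.1), and put
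$$r'=r(\beta),\quad v_i'=w_i'r_i',\quad x=v'-v,\quad\rho_i=w_i'/w_i,\quad\Delta=\sum_i\min\{(\rho_i-1)^2,1\}.$$
Then $Z^\top x=0$ and $W^\top x=-S_1$. Put also
$$e_i=X_{i,\mathcal A^c}^\top\beta_{\mathcal A^c},\qquad z'=\max_i|e_i|\le Lz\le1,\qquad\varrho=\bar u+z',\qquad\vartheta=u/\|u\| .$$
We have $r_i'-r_i=-\bar d_i(W_i^\top u+e_i)$, where $\bar d_i$ is a secant slope of $\psi_h$. In particular $|r_i'-r_i|\le C\chi_i\varrho$.

Since $\min\{(\rho_i-1)^2,1\}\le C\{\phi(w_i')+\phi(w_i)\}$, Lemma 5.3 and (5.14) give
$$\Delta+F(\beta)\le C\{F(\beta)+F_0\}\le C\min(p+\sqrt n,\ Lp+\sqrt n\varrho). \tag{5.19}$$
Let $T=\log^3(e/\kappa_n)\le L$ and $I=\{i:w_i'>\max(T,2w_i)\}$. Then $T|I|\le\sum_Iw_i'\le CF(\beta)$. Outside $I$ we have $|w_i'-w_i|\le(T+w_i)\min(|\rho_i-1|,1)$. So, by the Cauchy–Schwarz inequality,
$$D_1:=\sum_{i\notin I}|w_i'-w_i||r_i'|\chi_i\le CT\sqrt{n\Delta}\,(1+\varrho).$$

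Let $D_2=(\sum_Ix_iW_i^\top\vartheta)_+$. Insert $x_i=w_i(r_i'-r_i)+(w_i'-w_i)r_i'$, for $i\notin I$, into $W^\top x=-S_1$. This gives
$$\sum_{i\notin I}w_i\bar d_i(W_i^\top u+e_i)W_i^\top\vartheta\le\|S_1\|+D_1+D_2 .$$
By conditional Chebyshev, $n^{-1}\sum_iw_iW_iW_i^\top\to\Sigma$. The indices that lie in $I$ or have $|\varepsilon_i|\le C_1h$ form a fraction at most $C\kappa+o_P(1)$. All other indices have $\bar d_i\ge\underline\tau/2$. Since $\sum w_i^2\chi_i^4\le Cn$, the left side is at least $cn\|u\|-Cnz'$ for small $\kappa_0$. By (5.19), $T\sqrt{\Delta/n}$ is small as well. We conclude that
$$n\varrho\le C(D_2+T\sqrt{n\Delta}+nz')+L\sqrt n. \tag{5.20}$$

*Step 4: control of the large weights.* The number $r_i'$ is $\varepsilon_i-e_i-\|u\|W_i^\top\vartheta$ times a factor in $[0,1]$. Hence $r_i'W_i^\top\vartheta\le(|\varepsilon_i|+1)\chi_i$, and $D_2\le Ln^{1/4}F(\beta)$. With (5.15) and (5.19), inequality (5.20) becomes
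$$\sqrt n\varrho\le Ln^{-1/4}(p+\sqrt n\varrho)+L(p+\sqrt n\varrho)^{1/2}+Ln^{-\alpha}(\sqrt p+\sqrt n\varrho).$$
Thus $\sqrt n\varrho\le L(\sqrt p+n^{-1/4}p)$. If $m\le n^{1/5}$, this gives $\|u\|\le Ln^{-2/5}$ and we are done.

Suppose from now on that $m>n^{1/5}$. Then $\sqrt n\varrho=o(m)$. By (5.14) and $F_0\le Cm$, we get $F(\beta)+\Delta\le Cm$ and $|I|\le Cm/T$. Jensen's inequality and (5.2) give $\sum_I\chi_i^2\le C(m/T)\log(eT/\kappa_n)$. Since $Z^\top x=0$, (F3) yields
$$\sum_I\chi_i|x_i|\le\|x\|\Big(\sum_I\chi_i^2\Big)^{1/2}\le CT^{-1/6}\|x\|_1 .$$
For small $\kappa_0$ the number $T$ is large. It follows that
$$\|x\|_1\le2\sum_{i\notin I}|x_i|\le C(n\varrho+T\sqrt{n\Delta}),\qquad D_2\le CT^{-1/6}(n\varrho+T\sqrt{n\Delta}).$$
Inserting this in (5.20) gives
$$n\varrho^2\le CT^2\Delta+Cnz'^2+L. \tag{5.21}$$
In particular $\varrho\le CT\sqrt{\kappa_n}$, by (5.15). Another use of (F3) gives $\|v'\|\le\|v\|+\|x\|\le CT^2\sqrt n$.

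*Step 5: different weights increase the ratio.* Put $\xi_i=w_it_i(r_i'-r_i)$. Since $\sum_iv_i't_i=0$, we have $F(\beta)-F_0=\sum_if_i$, where
$$f_i=\phi(w_i')+v_i't_i-\log(1+r_it_i)=\phi(\rho_i)+\rho_i\xi_i .$$
If $|\xi_i|\le1/4$, use the second form and
$$\tfrac12\phi(\rho_i)+\rho_i\xi_i\ge\tfrac12\log(1+2\xi_i)\ge\xi_i-2\xi_i^2 .$$
If $|\xi_i|>1/4$, the first form gives $f_i\ge-16\xi_i^2(|v_i'|+|r_i|)|t_i|$. In both cases,
$$f_i\ge c\min\{(\rho_i-1)^2,1\}+\xi_i-C\xi_i^2\{1+(|v_i'|+|r_i|)|t_i|\}.$$
By Lemma 5.3(ii) and the bound on $\|v'\|$, the subtracted terms sum to at most
$$Cn\kappa_n\varrho^2(1+T^2\sqrt{\kappa_n})\le Cn\kappa_n\varrho^2 .$$
By Lemma 5.4 and (5.11),
$$\sum_i\xi_i\ge-L\sqrt n\varrho-\{C(h+\varrho)^{1/2}+n^{-1/5}\}n\varrho^2-Cnz'\sqrt{\kappa_n}.$$

By (A4), $T^2(h^{1/2}+n^{-1/5})\to0$. Since $\varrho\le CT\sqrt{\kappa_n}$, the quantity $T^2(\kappa_n+\varrho^{1/2})$ is as small as we wish when $\kappa_0$ is small. Bounding $\Delta$ from below by (5.21), and using $\sqrt n\varrho\ge1$, we obtain
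$$F(\beta)-F_0\ge cT^{-2}n\varrho^2-L\sqrt n\varrho-Lnz(z+\sqrt{\kappa_n}).$$
Combine this with (5.14), (5.16) and $F(\beta^0)\le F_0+L$. The result is $n\varrho^2\le L\sqrt n\varrho$. So $\|u\|\le L/\sqrt n$ on $\mathcal D$, as required. ∎

**Proof of Theorem 4.2.** (i) Fix $M$. On the event $\sqrt n\|(\hat\beta-\beta^0)_{\mathcal A}\|\le M$, inequality (5.18) forces $z=0$ w.h.p. Theorem 3.1 then gives $R_n^*(\hat\beta)-R_n^*(\beta^0)=O_P(1)$. At a point $\beta^u$ with $\|u\|=n^{-1/2}\log n$, the same difference tends to $-\infty$, because $J(\kappa)<0$. So the event has probability tending to zero.

(ii) Condition on $(\varepsilon,W)$. As $u$ varies, the signs of the $\varepsilon_i-W_i^\top u$ form at most $Cn^k$ patterns, the faces of an arrangement of $n$ hyperplanes in $\mathbb R^k$. Almost surely each pattern has at most $k$ zeros, since $\varepsilon$ has a density. If $F(\beta^u)<\infty$, the origin lies in the convex hull of the vectors $\operatorname{sgn}(r_i(u))Z_i$ with $r_i(u)\ne0$.

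By Wendel (1962), $n'$ i.i.d. points of $\mathbb R^m$ with a symmetric density have the origin in their convex hull with probability $\mathbb P\{\operatorname{Bin}(n'-1,1/2)\ge m\}$. For $n'\le n$ and $\kappa>1/2$, this is at most $e^{-cn}$. A union bound over the patterns completes the proof. ∎

**Proof of Theorem 4.3.** Differentiating (3.1) gives
$$\frac{\partial v}{\partial r}=\frac{w^2}{1+\nu v^2},\qquad\frac{\partial(wt)}{\partial r}=\frac{\nu w^4}{1+\nu v^2}-w^2t^2 .$$
For this error density, integration by parts reads $\varsigma Eg'(\varepsilon)=E[rg(\varepsilon)]$. Apply it to $r$, to $v$, and to $d\,E[wt\mid\varepsilon]$. The last function is continuous at zero, because $wt=sG$ when $r=0$. Integrability follows from (5.4). We get
$$\varsigma Ed=Er^2,\qquad\varsigma a_2=E[rv],\qquad\varsigma a_1=E[drwt]=E[d(1-w)]. \tag{5.22}$$

We show that $a_1\ge0$. By the symmetry of $G$, the function $E[1-w\mid r]$ depends only on $|r|$. For $r>0$, put $x=1/r$ and $Y=x+sG$. Then $v=v(Y)$ is the positive root of $1/v-\nu v=Y$, and $w=xv(Y)$. Gaussian integration by parts gives
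$$E[w\mid r]-1=E_G[Yv(Y)-1-s^2v'(Y)]=E_G\Big[v(Y)^2\Big\{\frac{s^2}{1+\nu v(Y)^2}-\nu\Big\}\Big].$$
The expression in braces is strictly increasing in $Y$. Since $Ew=1$, it changes sign, at a single point $Y_0$.

We now use the variation diminishing argument of Karlin (1968). Divide the last expectation by the density of $Y$ at $Y_0$. The integrand then depends on $x$ only through $\exp\{x(Y-Y_0)/s^2\}$, so the quotient is increasing in $x$. Hence, for some $r_0>0$, the function $E[1-w\mid r]$ is negative for $0<|r|<r_0$ and positive for $|r|>r_0$.

On the half-line where $\psi$ has slope $d$, the density of $|r|$ is proportional to $d^{-1}\exp\{-r^2/(2\varsigma d)\}$. Thus $\bar d(x)=E[d\mid|r|=x]$ is nondecreasing. Since $E(1-w)=0$,
$$\varsigma a_1=E\big[\{\bar d(|r|)-\bar d(r_0)\}\,E[1-w\mid r]\big]\ge0 .$$
As $a_2,a_3>0$, we get $J(\kappa)>0$.

By (5.22), $\varsigma J(\kappa)=E[r\zeta]$. The Cauchy–Schwarz inequality gives $\sigma^2(\kappa)\ge\varsigma^2/Er^2=\sigma^2(0)$. Equality would make $\zeta$ a multiple of $r$. This is impossible, because $\zeta\to\tau sG$ as $\varepsilon\downarrow0$. ∎

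**Proof of Lemma 4.1.** Put $\theta=\Gamma^\top(\beta-\beta^0)$ and $\Psi(\theta)=\sum_i\psi_h(\varepsilon_i-U_i^\top\theta)U_i$. W.h.p. $-\Psi$ is the gradient of a coercive function, so $\Psi$ has a root. The minimizers of $R_n$ are exactly these roots. We use the inequality
$$(\theta-\theta')^\top\{\Psi(\theta')-\Psi(\theta)\}\ge cn\|\theta-\theta'\|^2. \tag{5.23}$$
If $\inf\psi_h'>0$, it holds for all $\theta,\theta'$, since $U^\top U\succeq cnI$.

Otherwise, fix a small $\epsilon>0$ and let $\|\theta'\|\le\epsilon$. By (A1) and (5.2), at most $C\epsilon^{2/3}n$ indices have $|\varepsilon_i-U_i^\top\theta'|\le C_1h$. By (F1) and a union bound, every set of that many rows of $U$ has squared norm at most $C\{p+n\epsilon^{2/3}\log(1/\epsilon)\}$. All other secant slopes are at least $\underline\tau/2$. So, for small $\epsilon$ and $\kappa$, (5.23) holds for all $\theta$ and all $\|\theta'\|\le\epsilon$.

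Take $\theta'=0$ and use $\|\Psi(0)\|\le C\sqrt{np}+L\sqrt n$. Every root then has norm at most $C\sqrt{\kappa_n}+o(1)$, and (5.23) shows that the root $\theta$ is unique. The same holds after deleting columns.

Let $\theta^{[l]}$ be the root without column $l$ of $Z$, padded with a zero. By (F1), $\|\Psi(\theta^{[l]})\|\le L\sqrt n$. By (5.23), the corresponding coordinate of $\theta$ is at most $L/\sqrt n$ in modulus. Deleting the whole block $W$ gives the same bound for the first $k$ coordinates.

Finally, changing the sign of a column of $Z$ preserves the law of $(\varepsilon,U)$ and changes the sign of one coordinate of $\theta$. Given their moduli, the last $m$ coordinates of $\theta$ therefore have independent symmetric signs. Applying (F1) to each row of $\Gamma^{-\top}$ gives $\|\Gamma^{-\top}\theta\|_\infty\le L/\sqrt n$ w.h.p. ∎

## References

- Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. *J. Econometrics* 185.
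- Chang, J., Tang, C. Y. and Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *Ann. Statist.* 46.
- Chen, B., Pan, G., Yang, Q. and Zhou, W. (2015). Large dimensional empirical likelihood. *Statist. Sinica* 25.
- Chen, X. and Mao, L. (2021). Penalized empirical likelihood for high-dimensional generalized linear models. *Stat. Interface* 14.
- Ciuperca, G. (2023). Smoothed empirical likelihood estimation and automatic variable selection for an expectile high-dimensional model with possibly missing response variable. arXiv:2305.07599.
- El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.
- El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110.
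- Gu, Y. and Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. *Ann. Statist.* 44.
- Guo, C. and Li, T. (2026). Empirical likelihood inference for distributed sparse expectile regression via Poisson subsampling. arXiv:2612.28112.
- Karlin, S. (1968). *Total Positivity*. Stanford University Press.
- Leng, C. and Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* 99.
- Mendelson, S., Pajor, A. and Tomczak-Jaegermann, N. (2007). Reconstruction and subgaussian operators in asymptotic geometric analysis. *Geom. Funct. Anal.* 17.
- Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55.
- Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* 77.
- Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18.
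- Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* 22.
- Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.
- Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.
- Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* 175.
- Tang, C. Y. and Leng, C. (2010). Penalized high-dimensional empirical likelihood. *Biometrika* 97.
- Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* 32.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11.
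- Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101.
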